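\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\MAJ}{MAJ}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\B}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}

\title{Random Access Codes for Boolean Functions\\ and the Pure-State Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $f$-random access code compresses $n$ bits into $m$ bits or qubits so that a Boolean function $f$ of any $k$ of the bits can be guessed with some bias. The bounds of Doriguello and Montanaro on this bias leave a gap that can be exponential in $k$, and their upper bound does not allow shared entanglement.

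We show that, for every $f$, $k$ and $\delta\in(0,1)$, the bias of any code, even with entanglement, is at most $1+\delta$ times the bias obtained by sending each bit as one of two pure states with overlap $\max\{0,1-C_\delta(m+k)/n\}$. One unassisted encoding, independent of $f$, attains a $1-\delta$ fraction of that bias with $O_\delta((m+k)\log(2+\frac{n}{m+k}))$ qubits. For $m\ge k$ this determines the optimal bias, in the worst case and on average, up to a factor $1\pm\delta$ in the bias and a logarithmic factor in the length. It also bounds the average bias by $2\sqrt{\Stab_q[f]}$, where $\Stab$ is noise stability and $q=O(\sqrt{(m+k)/n})$. Finally, we give explicit total functions for which, at a small constant rate $m/n$, quantum codes have $2^{\Omega(k)}$ times the bias of all classical codes.
\end{abstract}

\section{Introduction}

A message of $m<n$ qubits cannot carry $n$ classical bits, but it can let its receiver make a useful guess about one feature of those bits, chosen after the message was prepared. In a random access code (RAC) or a quantum random access code (QRAC), that feature is a single bit~\cite{ANTV}. Doriguello and Montanaro~\cite{DM} studied the version in which it is the value of a function $f:\B^k\to\B$. Alice holds $x\in\B^n$ and sends one message. Bob holds $S$ from the set $\mathcal S_n^k$ of sequences of $k$ distinct indices, and guesses $f(x_S)$. A guess that is right with probability $p$ has \emph{bias} $2p-1$.

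This paper compares all such codes with one channel acting on one bit at a time. The comparison has a small relative error, and its constants depend on neither $f$ nor $k$. It is therefore informative even when $k$ is proportional to $n$ and the bias is exponentially small.

\subsection{Related Work}

We abbreviate private randomness, shared randomness and entanglement assistance by PR, SR and EA. For $k=1$, Nayak's bound~\cite{Nayak} shows that the classical codes of~\cite{ANTV} have optimal length up to an additive $O(\log n)$, even among QRACs. For recent work on exact optima see~\cite{Kondo,TJ}. Ben-Aroya, Regev and de Wolf~\cite{BRW} treated Parity using a hypercontractive inequality for matrix-valued functions. To our knowledge, the best bounds for general $f$ and growing $k$ are the following. Write $L_{1,\ell}(f)=\sum_{|T|=\ell}|\widehat f(T)|$ and $\Stab_q[f]=\sum_Tq^{|T|}\widehat f(T)^2$.

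\begin{thm}[\cite{DM}]\label{thm:DM}
Let $\bar\eps$ denote the bias for uniformly random $x$ and $S$.
\begin{enumerate}
\item[(a)] For $k=o(\sqrt m)$ and $m\mid n$, some classical code with SR has $\bar\eps\ge(1-o(1))\Stab_q[f]$ with $q=\sqrt{m/2n}$.
\item[(b)] For $k=o(n)$, $k\le m$ and $\eta>2\ln2$, every quantum code with SR satisfies
\[
\bar\eps\le C_\eta\sum_{\ell=0}^kL_{1,\ell}(f)q^\ell\le C_\eta\,2^{\deg f}\Stab_q[f],\qquad q=\sqrt{\eta m/n}.
\]
\end{enumerate}
\end{thm}

The quantum protocols in~\cite{DM} improve $q$ in (a) by a constant factor. An upper bound for entanglement-assisted codes with $m>1$ was left open there.

Two comments on this formulation are needed. First, codes are defined in~\cite{DM} by their worst-case bias, but (a) is a statement about uniform inputs. For example, the noise stability of AND on many bits is close to $1$, while its worst-case bias vanishes with $m/n$ (Corollary~\ref{cor:main}). We treat both notions. Second, the proof of (b) uses $k=O(m)$, which we have made explicit.

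Bun, Doriguello, Kallaugher and Voronova~\cite{BDKV} recently settled a conjecture of~\cite{DM20} on the related Boolean Hidden Partition problem. Their quantum argument contains a bound $O_f((m/n)^{d/2})$ on the bias for one block, where $d$ is the sign degree, $k$ is constant and there is no entanglement. The use of dual witnesses for matrices of the form $f(x_S)$ goes back to Sherstov~\cite{Sherstov}. Boddu, Jain and Lin~\cite{BJL} simulate quantum one-way protocols classically under product distributions, using the pretty good measurement.

\subsection{Our Results}

Throughout, $1\le k\le n$ and $m\ge1$.

\begin{defn}
Let $A(x,S)$ be the expectation of Bob's $\pm1$ output. The worst-case and average biases of a code are
\[
\eps=\min_{x,S}f(x_S)A(x,S),\qquad \bar\eps=\E_{x,S}f(x_S)A(x,S).
\]
The message of an $n\mapsto m$ $f$-RAC has $m$ bits, and that of an $f$-QRAC has $m$ qubits. An $f$-EAQRAC is an $f$-QRAC with SR whose parties also share an entangled state of any finite dimension.
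\end{defn}

The last model includes the $f$-RACs, $f$-QRACs and $f$-EARACs of~\cite{DM}. Our benchmark is the following channel. An \emph{observable} is a Hermitian matrix of norm at most $1$.

\begin{defn}
For $\tau\in(0,1]$, $a\in\B$ and $y\in\B^k$ let
\[
\ket{\psi_a^\tau}=\sqrt{1-\tau/2}\,\ket0+a\sqrt{\tau/2}\,\ket1,\qquad
\ket{\psi^\tau_y}=\bigotimes_{i=1}^k\ket{\psi^\tau_{y_i}},
\]
so that $\langle\psi^\tau_1|\psi^\tau_{-1}\rangle=1-\tau$. With $M$ ranging over observables, put
\[
\beta_\tau(f)=\max_M\min_yf(y)\bra{\psi^\tau_y}M\ket{\psi^\tau_y},\qquad
\bar\beta_\tau(f)=\max_M\E_yf(y)\bra{\psi^\tau_y}M\ket{\psi^\tau_y}.
\]
\end{defn}

\begin{thm}[Main theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is $C_\delta$ such that, for all $n,m,k$ and $f:\B^k\to\B$, every $n\mapsto m$ $f$-EAQRAC satisfies
\[
\eps\le(1+\delta)\beta_\tau(f),\qquad\bar\eps\le(1+\delta)\bar\beta_\tau(f),\qquad
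\tau=\min\Big\{1,\,C_\delta\frac{m+k}{n}\Big\}.
\]
\item[(b)] For all $n,k$ and $\tau\in(0,1]$ there is an encoding into $\lceil\log_2\sum_{j\le k+\tau n}\binom nj\rceil$ qubits, using no shared resources, with the following property. For every $f$, some decoder has $\eps\ge(1-e^{-\tau n/6})\beta_\tau(f)$, and some decoder has $\bar\eps\ge(1-e^{-\tau n/6})\bar\beta_\tau(f)$.
\end{enumerate}
\end{thm}

Enlarge $C_\delta$ so that $e^{-C_\delta/6}\le\delta$, and apply (b) with the $\tau$ of (a), or just send $x$ if $\tau=1$. This gives a single encoding into
\[
O_\delta\Big((m+k)\log\Big(2+\frac n{m+k}\Big)\Big)
\]
qubits which, for every $f$, achieves at least $\frac{1-\delta}{1+\delta}$ times the optimal bias of $m$-qubit entanglement-assisted codes. The order $(m+k)/n$ in (a) cannot be reduced (Section~\ref{sec:lowerC}).

Recall that the \emph{sign degree} of $f$ is the least degree of a polynomial $p$ with $fp>0$ everywhere.

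\begin{cor}\label{cor:main}\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that every $n\mapsto m$ $f$-EAQRAC satisfies
\[
\bar\eps\le2\min\Big\{\sqrt{\Stab_q[f]},\ \sum_{\ell=0}^kL_{1,\ell}(f)q^\ell\Big\},\qquad q=\min\Big\{1,\sqrt{C(m+k)/n}\Big\}.
\]
\item[(b)] Fix a nonconstant $f$ of sign degree $d$. For $1\le m\le n$, the optimal worst-case bias is $\Theta_f((m/n)^{d/2})$, both for $f$-RACs with SR and for $f$-EAQRACs.
\end{enumerate}
\end{cor}

The second term in (a) extends Theorem~\ref{thm:DM}(b) to shared entanglement, though with a larger absolute constant in place of $\eta$. The first term has no dependence on the degree. It gives $\bar\eps=O(((m+k)/n)^{1/4})$ for every balanced $f$, whereas Theorem~\ref{thm:DM}(b) is trivial for Majority once $km\gg n$. Without entanglement, the upper bound in (b) is implicit in~\cite{BDKV}.

The square root in (a) cannot be removed, and it reflects a real quantum advantage. For odd $s$, consider the following function of $k=2sd$ bits:
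\[
F_{s,d}(y,y')=\prod_{j=1}^d\MAJ_s\big(y_{j,1}y'_{j,1},\dots,y_{j,s}y'_{j,s}\big).
\]

\begin{thm}\label{thm:sep}
There are constants $s_0,C$ such that the following holds. Let $s\ge s_0$ be odd, $d\ge1$, $k=2sd$, $n\ge sk$ and $m=\lceil(2n/s)\log_2(2s)\rceil$. Some $n\mapsto m$ $F_{s,d}$-QRAC with PR has
\[
\eps\ge\tfrac12(3s)^{-d},\qquad\bar\eps\ge\tfrac12(6\sqrt s)^{-d},
\]
while every $n\mapsto m$ $F_{s,d}$-RAC with SR has
\[
\eps\le\Big(\frac{C\log s}{s^{3/2}}\Big)^d,\qquad\bar\eps\le\Big(\frac{C\log s}{s}\Big)^d.
\]
\end{thm}

For a large constant $s$, both quantum-to-classical ratios are $2^{\Omega(k)}$, and $k$ may be linear in $n$. So the limited quantum advantage found in~\cite{DM} for bounded degree does not persist in general. Since $\Stab_q[F_{s,d}]\le q^{2d}$, no general bound $\bar\eps=O(\Stab_q[f])$ with $q=O(\sqrt{(m+k)/n})$ can hold.

Conversely, let $k=o(\sqrt m)$. By Corollary~\ref{cor:main}(a) and Theorem~\ref{thm:DM}(a), if an $f$-EAQRAC has average bias $\bar\eps>0$, then a classical code with $O(m)$ bits has average bias $\Omega(\bar\eps^{\,2})$. Theorem~\ref{thm:sep} exhibits a nearly quadratic gap of this kind.

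The proof of Theorem~\ref{thm:main}(a) has three main steps. We first show that the pure-state channel simulates low-degree encodings exactly. We then delete coordinates one at a time to turn this into a tail bound for matrix polynomials. Last, we handle entanglement by cutting the spectrum of Bob's state into windows.

Passing from small messages to low-degree polynomials is an idea of Lee, Raghavendra and Steurer~\cite{LRS}; see also the recent approximation theorem in~\cite{EF}. The use of spectral windows follows Coudron and Harrow~\cite{CH}. We need errors proportional to the bias, so we prove each step directly and use none of these results.

Section~\ref{sec:lower} contains the protocols and Section~\ref{sec:upper} the upper bounds.

\section{Preliminaries}

Expectations are uniform unless stated otherwise, and $yy'$ is the coordinatewise product. For a scalar-, vector- or matrix-valued function $v$ on a cube, $\widehat v(V)=\E_xv(x)\chi_V(x)$, where $\chi_V(x)=\prod_{i\in V}x_i$. The noise operator $\mathrm T_q$ multiplies $\widehat v(V)$ by $q^{|V|}$. For the classical upper bound we use scalar hypercontractivity~\cite[Chapters 9 and 10]{OD}: for real $v$ and $\theta\in[0,1]$,
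\begin{equation}\label{eq:hyper}
\sum_V\theta^{|V|}\widehat v(V)^2\le\big(\E|v|^{1+\theta}\big)^{2/(1+\theta)}.
\end{equation}

We write $\|\cdot\|_{\rm tr}$ for the trace norm, $\tr$ for the trace divided by the dimension, and $Y_+$ for the positive part of a Hermitian matrix $Y$. A \emph{density} is a function $\mu\ge0$ with $\E\mu=1$. For $g:\B^k\to\mathbb R$ define
\[
N_\tau(g)=\Big\|\E_yg(y)\ket{\psi^\tau_y}\bra{\psi^\tau_y}\Big\|_{\rm tr}.
\]
Trace-norm duality and the minimax theorem give
\begin{equation}\label{eq:minimax}
\bar\beta_\tau(f)=N_\tau(f),\qquad\beta_\tau(f)=\min_{\mu\text{ a density}}N_\tau(\mu f).
\end{equation}

\begin{lem}\label{lem:N}
Let $\tau\in(0,1]$ and $q=\sqrt{\tau(2-\tau)}$.
\begin{enumerate}
\item[(a)] If unit vectors $\phi_{\pm1}$ have real inner product at least $1-\tau$, then some quantum channel maps $\psi^\tau_a$ to $\phi_a$ for both $a$. In particular, $N_\tau(g)$ is nondecreasing in $\tau$.
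\item[(b)] For every real $g$,
\[
\E|\mathrm T_qg|\le N_\tau(g)\le\min\Big\{\sqrt{\Stab_q[g]},\ \sum_T|\widehat g(T)|q^{|T|}\Big\}.
\]
In particular, $N_\tau$ is a norm, and $N_\tau(f)\ge\Stab_q[f]\ge\tau^{k/2}$ for Boolean $f$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose unit vectors $e_{\pm1}$ with $\langle\phi_1|\phi_{-1}\rangle\langle e_1|e_{-1}\rangle=1-\tau$. The map $\psi_a^\tau\mapsto\phi_a\otimes e_a$ extends to an isometry. Discard the second factor. Channels do not increase the trace norm of Hermitian matrices.

(b) Let $X$ be the Pauli bit flip and $\omega=\operatorname{diag}(1-\tau/2,\tau/2)$. Then $\ket{\psi_a^\tau}\bra{\psi_a^\tau}=\omega+a\frac q2X$. Measuring $X$ on each qubit gives the lower bound. The triangle inequality gives the second upper bound.

For the first upper bound, let $\Omega=\omega^{\otimes k}$. By H\"older's inequality, $\|Y\|_{\rm tr}$ is at most the Frobenius norm of $\Omega^{-1/4}Y\Omega^{-1/4}$. On one qubit, this conjugation sends $\omega$ and $\frac q2X$ to $\omega^{1/2}$ and $\sqrt{q/2}\,X$. These are orthogonal, with squared Frobenius norms $1$ and $q$. Expanding in the Fourier basis gives the claim.
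\end{proof}

\section{Bias Lower Bounds}\label{sec:lower}

\subsection{$f$-QRAC with PR}

The encoding is the Schumacher compression~\cite{Schumacher} of a product state. Bob can detect when the compression has affected him, and this makes the loss multiplicative.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\alpha=\tau/2$, and label the $n$-qubit basis by subsets of $[n]$. Alice sends the normalization of
\[
\sum_{|V|\le k+\tau n}\alpha^{|V|/2}(1-\alpha)^{(n-|V|)/2}\chi_V(x)\ket V.
\]
These vectors lie in a space of the required dimension. Their norm is at most $1$ and independent of $x$.

Bob embeds the message into $n$ qubits and measures those outside $S$, obtaining a set $B$. If $|B|\le\tau n$, no term consistent with $B$ was removed, so his remaining state is exactly $\psi^\tau_{x_S}$. The probability $p$ of this event is independent of $x$ and $S$. By the Chernoff bound,
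\[
p\ge\Pr[\operatorname{Bin}(n-k,\alpha)\le2\alpha n]\ge1-e^{-\tau n/6}.
\]
In this event Bob uses the POVM $(I\pm M)/2$, for an observable $M$ of his choice. Otherwise he outputs a random sign. Thus $A(x,S)=p\bra{\psi^\tau_{x_S}}M\ket{\psi^\tau_{x_S}}$.
\end{proof}

For $F_{s,d}$ we decode with the Hidden Matching measurement~\cite{BJK,GKKRW}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}, quantum part]
Use the code above with $\tau=1/s$. Since $k+\tau n\le2n/s$, its dimension is at most $(es/2)^{2n/s}\le2^m$. Since $\tau n\ge k\ge6$, we have $p\ge1/2$.

Bob measures each pair $\psi_a^\tau\otimes\psi_{a'}^\tau$ in the basis $\ket{00},\ket{11},(\ket{10}\pm\ket{01})/\sqrt2$. One of the last two outcomes occurs with probability $2\alpha(1-\alpha)\ge1/(2s)$, whatever $a,a'$ are, and its sign is $aa'$. So each group of $s$ pairs reveals some product with a fixed probability $c\ge1-e^{-1/2}>1/3$.

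If all $d$ groups reveal a product, Bob chooses one revealed product uniformly from each group and multiplies them. Otherwise he outputs a random sign. His expected output is $p\,c^d\prod_j(\Sigma_j/s)$, where $\Sigma_j=\sum_iy_{j,i}y'_{j,i}$. This has the sign of $F_{s,d}$. The two claims follow from
\[
|\Sigma_j|\ge1,\qquad \E|\Sigma_j|\ge\frac{(\E\Sigma_j^2)^{3/2}}{(\E\Sigma_j^4)^{1/2}}\ge\sqrt{s/3}.\qedhere
\]
\end{proof}

\subsection{$f$-RAC with SR}\label{sec:lowerC}

Ambainis, Leung, Man\v{c}inska and Ozols~\cite{ALMO} give an $r\mapsto1$ RAC with SR whose expected output on query $i$ is $\theta_rx_i$, where $\theta_r=\Omega(r^{-1/2})$. Applying it to equal blocks, padded if necessary, gives an $n\mapsto\ell$ code with expected output $\theta x_i$ and $\theta=\Omega(\sqrt{\ell/n})$, for $\ell\le n$.

\begin{proof}[Proof of Corollary~\ref{cor:main}(b), lower bound]
If $m\ge d$, Alice sends $d$ independent copies of the $n\mapsto\lfloor m/d\rfloor$ code. Bob can multiply answers taken from different copies. If $m<d$, she applies the one-bit code to the list of at most $(n+1)^d$ monomials in $x$ of degree at most $d$.

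In both cases there is $\theta'=\Omega_d((m/n)^{d/2})$ such that, for any $|T|\le d$, Bob can output a sign with expectation exactly $\theta'\chi_T(x_S)$. He adds noise where needed to make $\theta'$ independent of $T$.

Let $p$ have degree $d$ with $fp>0$. Bob samples $T$ with probability proportional to $|\widehat p(T)|$ and multiplies his output by the sign of $\widehat p(T)$. Then $A(x,S)=\theta'p(x_S)/\sum_T|\widehat p(T)|$.
\end{proof}

\begin{rem}
For Parity, classical codes with $m\le n$ reach worst-case bias $(c(m+k)/n)^{k/2}$, for an absolute $c>0$. If $m<k$, apply the one-bit code to the list of $\binom nk\le(en/k)^k$ parities. If $m\ge k$, use $m$ random blocks as in~\cite{DM}; the queried indices lie in different blocks with probability at least $\prod_{j<k}(1-j/m)\ge e^{-k}$. Lemma~\ref{lem:N} gives $\beta_\tau\le\bar\beta_\tau\le(2\tau)^{k/2}$ for Parity. Hence $\tau=\Omega((m+k)/n)$ is necessary in Theorem~\ref{thm:main}(a).
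\end{rem}

\section{Bias Upper Bounds}\label{sec:upper}

\subsection{Signed Codes}

In a \emph{signed code}, Bob receives $w\in\B^k$ as well as $S$, and has expected output $A(x,S,w)$. Its value on $g:\B^k\to\mathbb R$ is
\[
\val(g)=\E_{x,S,w}g(x_Sw)A(x,S,w).
\]

\begin{lem}\label{lem:red}
Let $n\ge4k$. Let $\Lambda$ be a norm such that $\val(g)\le\Lambda(g)$ for all $g$ and all signed EAQRACs of length $m$ on at least $n/4$ bits. Then, for every $n\mapsto m$ $f$-EAQRAC and every density $\mu$,
\[
\eps\le\Lambda(\mu f),\qquad\bar\eps\le\E_u\Lambda(f_u)+2e^{-n/8},\qquad f_u(y)=f(y)\prod_{i=1}^k(1+u_iy_i).
\]
Here the $u_i$ are independent, each distributed as the mean of $b=\lfloor n/k\rfloor$ uniform signs. The same statement holds with classical codes with SR in both hypothesis and conclusion.
\end{lem}

\begin{proof}
Call the number of $+1$ entries of $x$ its weight. For $h\in[n/4,3n/4]$, let $\varphi_h(y)$ be the average of $A(x,S)$ over pairs for which $x$ has weight $h$ and $x_S=y$.

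We construct a signed code on $n'=\min\{h,n-h\}$ bits. Given $z\in\B^{n'}$, Alice pads $(z,-z)$ with constants to a string of length $n$ and weight $h$. Given $(S,w)$, Bob selects position $S_i$ if $w_i=1$ and position $n'+S_i$ otherwise. They relabel all positions by a shared uniform permutation and run the original code. The selected bits are $z_Sw$. Permutations act transitively on pairs with a given weight and given selected bits, so this signed code has value $\E_yg(y)\varphi_h(y)$. Hence
\[
\E_yg(y)\varphi_h(y)\le\Lambda(g)\quad\text{for all }g.
\]
Since $f\varphi_h\ge\eps$ pointwise, the choice $h=\lfloor n/2\rfloor$ and $g=\mu f$ proves the first bound.

For uniform $x$, let $p_h(y)$ be the probability of weight $h$ given $x_S=y$. Weights outside $[n/4,3n/4]$ have total probability at most $2e^{-n/8}$, by Hoeffding's inequality. Therefore
\[
\bar\eps\le\sum_h\Lambda(fp_h)+2e^{-n/8}.
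\]
Place the $k$ queried positions in $k$ disjoint blocks of size $b$, one in each, and let $u_i$ be the mean of $x$ on block $i$. Given $u$, the bits $y_i$ are independent with means $u_i$, and $y$ is independent of the weight. Thus $fp_h=\E_u\Pr[h\mid u]f_u$. The triangle inequality gives $\sum_h\Lambda(fp_h)\le\E_u\Lambda(f_u)$.
\end{proof}

We will use that $\E u_i=0$ and $\E u_i^2=1/b\le2k/n$.

For the next two subsections, fix $g\ne0$, $\tau\in(0,1]$ and $N=N_\tau(g)>0$. Fix also arbitrary observables $M_{S,w}$ on a finite-dimensional space $\mathcal H$. For $R\subseteq[n]$ with $|R|\ge k$, define
\begin{equation}\label{eq:P}
P_R(x)=\E_{S,w}g(x_Sw)M_{S,w},\qquad P=P_{[n]},
\end{equation}
where $S$ ranges over sequences of $k$ distinct elements of $R$. This is a Hermitian matrix polynomial of degree at most $k$ in the variables indexed by $R$.

\subsection{Low-Degree Encodings}

\begin{lem}\label{lem:low}
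Let $r=|R|$, and let $D\ge0$ be an integer with $\tau r\ge4k+8D$. Give functions $v:\B^R\to\mathcal H$ the inner product $\langle v,v'\rangle=\E_x\langle v(x),v'(x)\rangle$. If $\deg v\le D$, then
\[
|\langle v,P_Rv\rangle|\le N\|v\|^2.
\]
Consequently, $\|P_Rv\|\le N\|v\|$ whenever $\deg v\le D-k$.
\end{lem}

\begin{proof}
Assume $\|v\|=1$ and put $p_d=\sum_{|V|=d}\|\widehat v(V)\|^2$. We will express $\langle v,P_Rv\rangle$ through vectors having the same Gram matrix as the $\psi_y^\tau$.

\emph{Step 1: restricting $v$.} For $U\subseteq[k]$ let $S_U=\{S_i:i\in U\}$. For $0\le b\le D$ define
\[
\Phi_y^b=\big(2^k|\mathcal S_r^k|\big)^{-1/2}\bigoplus_{S,w}\ \bigoplus_{\substack{B\subseteq R\setminus S\\|B|=b}}\ \sum_{U\subseteq[k]}\chi_U(yw)\,\widehat v(B\cup S_U).
\]
Let $M$ act as $M_{S,w}$ on every summand labelled by $(S,w)$. Substitute $y=x_Sw$ and apply Parseval's identity to the variables outside $S$. This gives
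\begin{equation}\label{eq:form}
\langle v,P_Rv\rangle=\E_yg(y)\sum_b\langle\Phi_y^b,M\Phi_y^b\rangle.
\end{equation}
In an inner product of two vectors $\Phi^b_y,\Phi^b_{y'}$, the average over $w$ removes cross terms between different sets $U$. A fixed set $V$ of size $b+|U|$ satisfies $\{i:S_i\in V\}=U$ with probability $\binom{r-k}b/\binom r{b+|U|}$. So
\begin{equation}\label{eq:gram}
\langle\Phi_y^b,\Phi_{y'}^b\rangle=\sum_U\chi_U(yy')\,p_{b+|U|}\frac{\binom{r-k}b}{\binom r{b+|U|}}.
\end{equation}

\emph{Step 2: a noise distribution for each $b$.} Let $\alpha=\tau/2$ and $\kappa=(1-\alpha)/\alpha\ge1$. Consider the formal power series
\[
\gamma=\frac{\alpha(1-\kappa\zeta)}{1-\zeta},\qquad\text{for which}\quad
1-\gamma=\alpha+\frac{1-2\alpha}{1-\zeta},\quad
1-2\gamma=(1-\tau)\frac{1+\zeta}{1-\zeta}.
\]
Write $[\zeta^b]$ for coefficient extraction. For $J\subseteq[k]$ and $b\le D$ set
\[
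\nu_b(J)=\binom{r-k}b^{-1}[\zeta^b]\,(1+\zeta)^{r-k}\gamma^{|J|}(1-\gamma)^{k-|J|}.
\]
Then $\sum_J\nu_b(J)=1$. We claim that $\nu_b(J)\ge0$.

The series $1-\gamma$ and $1/(1-\zeta)$ have nonnegative coefficients. So it suffices to show, for $a=r-k$ and $0\le j\le k$, that the coefficients $c_0,\dots,c_D$ of $c(\zeta)=(1+\zeta)^a(1-\kappa\zeta)^j$ are nonnegative. The identity
\[
(1+\zeta)(1-\kappa\zeta)c'=\big(a-j\kappa-\kappa(a+j)\zeta\big)c
\]
gives, with $c_{-1}=0$ and $c_0=1$,
\[
(b+1)c_{b+1}=\big(a-j\kappa+(\kappa-1)b\big)c_b-\kappa(a+j+1-b)c_{b-1}.
\]
We prove $c_b\ge2\kappa c_{b-1}\ge0$ for $0\le b\le D$ by induction. It holds for $b=0$. Suppose it holds for some $b<D$. The subtracted term above is at most $rc_b/2$: it vanishes for $b=0$, and $a+j+1-b\le r$ for $b\ge1$. Using $1+\kappa=1/\alpha$ and $\alpha r\ge2k+4D$,
\[
(b+1)c_{b+1}\ge\Big(\frac r2-\frac k\alpha\Big)c_b\ge\frac{2D}\alpha c_b\ge2\kappa(b+1)c_b.
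\]
This proves the claim.

\emph{Step 3: matching the Gram matrix.} Define unit vectors $e_y^b=\sum_J\sqrt{\nu_b(J)}\chi_J(y)\ket J$, and let $\Psi_y=\bigoplus_b\Phi_y^b\otimes e_y^b$. If $y,y'$ differ in $\ell$ positions, then
\[
\binom{r-k}b\langle e_y^b,e_{y'}^b\rangle=[\zeta^b](1+\zeta)^{r-k}(1-2\gamma)^\ell,\qquad
\sum_U\chi_U(yy')\zeta^{|U|}=(1+\zeta)^{k-\ell}(1-\zeta)^\ell.
\]
Combine these with~\eqref{eq:gram} and group terms by $d=b+|U|$:
\begin{align*}
\langle\Psi_y,\Psi_{y'}\rangle
&=\sum_{d\le D}\frac{p_d}{\binom rd}[\zeta^d]\,(1+\zeta)^{r-\ell}(1-\zeta)^\ell(1-2\gamma)^\ell\\
&=\sum_{d\le D}\frac{p_d}{\binom rd}[\zeta^d]\,(1-\tau)^\ell(1+\zeta)^r=(1-\tau)^\ell.
\end{align*}
So an isometry $W$ maps each $\psi_y^\tau$ to $\Psi_y$. With the observable $M'=W^\dagger(M\otimes I)W$, Eq.~\eqref{eq:form} reads
\[
\langle v,P_Rv\rangle=\E_yg(y)\bra{\psi_y^\tau}M'\ket{\psi_y^\tau},
\]
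which has absolute value at most $N$.

It follows that the compression of the Hermitian operator $P_R$ to degree at most $D$ has norm at most $N$. If $\deg v\le D-k$, then $P_Rv$ already has degree at most $D$, which gives the last assertion.
\end{proof}

\subsection{A Tail Bound}

\begin{lem}\label{lem:tail}
Let $K,t\ge1$ be integers with $\tau n\ge144(K+tk)$, and let $\lambda=(1+1/t)N$. Then
\[
\E_x\tr\,(P(x)-\lambda I)_+\le2^{-K}N.
\]
\end{lem}

\begin{proof}
On matrix-valued functions use the inner product $\langle G,G'\rangle=\E_x\tr G(x)^\dagger G'(x)$. Lemma~\ref{lem:low} applies to these column by column. Its hypothesis holds with $D=9K+tk$ whenever $|R|\ge r_0:=\lceil n/2\rceil$. Put
\[
G_R=(P_R-\lambda I)_+,\qquad Z_r=\E_{|R|=r}\|G_R\|^2.
\]
Applying that lemma to the constant function $I$ gives $Z_{r_0}\le\E_R\|P_R\|^2\le N^2$. By Cauchy--Schwarz it suffices to prove $Z_n\le4^{-K}N^2$. Suppose this fails.

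Let $|R|=r>r_0$, and let $\mathsf E_i$ denote averaging over $x_i$. We have $P_R=\E_{i\in R}P_{R\setminus i}$, and $P_{R\setminus i}$ does not depend on $x_i$. Also $\mathsf E_iG_R$ is pointwise positive semidefinite. Therefore
\[
\|G_R\|^2=\langle G_R,P_R-\lambda I\rangle
=\E_{i\in R}\langle\mathsf E_iG_R,P_{R\setminus i}-\lambda I\rangle
\le\E_{i\in R}\langle\mathsf E_iG_R,G_{R\setminus i}\rangle.
\]
Average over $R$, then use Cauchy--Schwarz and Parseval:
\begin{equation}\label{eq:descent}
Z_r^2\le Z_{r-1}\E_{R,i}\|\mathsf E_iG_R\|^2
=Z_{r-1}\Big(Z_r-\frac1r\E_R\sum_V|V|\,\|\widehat{G_R}(V)\|^2\Big).
\end{equation}
In particular, $0<Z_n\le\dots\le Z_{r_0}$. Since $Z_n/Z_{r_0}>4^{-K}$, some $r>r_0$ has
\[
\frac{Z_r}{Z_{r-1}}\ge4^{-K/\lfloor n/2\rfloor}\ge1-\frac{3K\ln4}n\ge1-\frac{9K}{2n}.
\]
For this $r$, Eq.~\eqref{eq:descent} gives $\E_R\sum_V|V|\|\widehat{G_R}(V)\|^2\le\frac92KZ_r$. Hence some $R$ has $G_R\ne0$ and
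\[
\sum_V|V|\,\|\widehat{G_R}(V)\|^2\le\tfrac92K\|G_R\|^2.
\]
Let $v$ be the part of $G_R$ of degree at most $9K$. By Markov's inequality, $\|v\|^2\ge\frac12\|G_R\|^2>0$.

Let $Q(x)$ project onto the eigenspaces of $P_R(x)$ with eigenvalue above $\lambda$. Since $QG_R=G_R$,
\[
\|v\|^2=\langle G_R,v\rangle=\langle G_R,Qv\rangle\le\sqrt2\,\|v\|\,\|Qv\|.
\]
As $Q$ commutes with $P_R$, we obtain
\[
\|P_R^tv\|\ge\lambda^t\|Qv\|\ge\frac{(1+1/t)^t}{\sqrt2}N^t\|v\|\ge\sqrt2\,N^t\|v\|.
\]
But $t$ applications of Lemma~\ref{lem:low} give $\|P_R^tv\|\le N^t\|v\|$, a contradiction.
\end{proof}

\subsection{$f$-EAQRAC}

\begin{prop}\label{prop:signed}
For every $\delta>0$ there is $C'_\delta$ such that, if $\tau\in(0,1]$ and $\tau n\ge C'_\delta(m+k)$, every signed $n\mapsto m$ EAQRAC has $\val(g)\le(1+\delta)N_\tau(g)$ for all real $g$.
\end{prop}

\begin{proof}
We may assume $g\neq0$ and fix the shared randomness. Let $\rho_x$ be the joint state of the message and Bob's share of the entanglement. The marginal $\rho_B$ of his share is independent of $x$. Averaging over the $4^m$ Pauli conjugations of the message turns $\rho_x$ into $\sigma=2^{-m}I\otimes\rho_B$. Hence
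\[
\rho_x\le4^m\sigma\quad\text{for all }x.
\]
Restrict to the support of $\sigma$, compressing Bob's observables $M_{S,w}$ to it. With $P$ as in~\eqref{eq:P}, we have $\val(g)=\E_x\Tr P(x)\rho_x$.

Let $t\ge2$ be an integer, to be chosen in terms of $\delta$, and put
\[
L=2m+2t,\qquad K=2m+tL+t,\qquad N=N_\tau(g),\qquad\lambda=(1+1/t)N.
\]
Since $m\ge1$, a suitable $C'_\delta$ ensures $\tau n\ge144(K+tk)$.

For $a\in\mathbb Z$, let $\Pi_a$ project onto the eigenspaces of $\sigma$ with eigenvalue in $(2^{-a-1},2^{-a}]$. Define $c_{ab}=\E_x\Tr(P(x)\Pi_a\rho_x\Pi_b)$. Then $\val(g)=\sum_{a,b}c_{ab}$ and $c_{ba}=\overline{c_{ab}}$.

\emph{Distant indices.} Lemma~\ref{lem:low}, applied to constant vectors, gives $\E_xP(x)^2\le N^2I$. By Cauchy--Schwarz and $\Pi_b\rho_x\Pi_b\le4^m2^{-b}I$,
\[
|\Tr(P(x)\Pi_a\rho_x\Pi_b)|^2\le\Tr(\Pi_a\rho_x)\cdot4^m2^{-b}\Tr(\Pi_aP(x)^2).
\]
Also $\Tr\Pi_a\le2^{a+1}\Tr(\Pi_a\sigma)$. With $\bar\rho=\E_x\rho_x$, it follows that
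\[
|c_{a,a+j}|\le N2^{m+(1-j)/2}\sqrt{\Tr(\Pi_a\bar\rho)\Tr(\Pi_a\sigma)}.
\]
The square roots sum over $a$ to at most $1$. Therefore
\begin{equation}\label{eq:far}
\sum_{|a-b|>L}|c_{ab}|\le\frac{2N2^{m-L/2}}{1-2^{-1/2}}\le7\cdot2^{-t}N.
\end{equation}

\emph{Windows.} Let $J$ be a set of $\ell\le tL$ consecutive integers with $\Pi_J:=\sum_{a\in J}\Pi_a\ne0$. The eigenvalues of $\sigma$ on the range of $\Pi_J$ differ by a factor of at most $2^\ell$. So
\[
\Pi_J\rho_x\Pi_J\le2^{2m+\ell}\Tr(\Pi_J\sigma)\frac{\Pi_J}{\Tr\Pi_J}.
\]
On that range, both $Y=\Pi_JP\Pi_J$ and $-Y$ have the form~\eqref{eq:P}. Use $\pm Y\le\lambda I+(\pm Y-\lambda I)_+$, Lemma~\ref{lem:tail} and $2m+\ell-K\le-t$ to get
\[
\Big|\sum_{a,b\in J}c_{ab}\Big|\le\lambda\Tr(\Pi_J\bar\rho)+2^{-t}N\Tr(\Pi_J\sigma).
\]
Sum over all windows of length $\ell$ and divide by $\ell$:
\begin{equation}\label{eq:near}
|V_\ell|\le\lambda+2^{-t}N,\qquad V_\ell:=\sum_{a,b}\Big(1-\frac{|a-b|}\ell\Big)_+c_{ab}.
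\end{equation}

In $(tV_{tL}-V_L)/(t-1)$, the coefficient of $c_{ab}$ is $1$ when $|a-b|\le L$, and lies in $[0,1]$ otherwise. Thus~\eqref{eq:far} and~\eqref{eq:near} give
\[
\val(g)\le\Big[\frac{t+1}{t-1}\Big(1+\frac1t+2^{-t}\Big)+7\cdot2^{-t}\Big]N.
\]
The bracket tends to $1$ as $t$ grows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $C_\delta\ge4C'_{\delta/2}+4$ with $2e^{-C_\delta/16}\le\delta/2$. If $\tau=1$, the states $\psi_y^\tau$ are orthogonal and $\beta_\tau=\bar\beta_\tau=1$. So assume $\tau<1$, which implies $n>C_\delta k\ge4k$.

Let $\tau_0=4C'_{\delta/2}(m+k)/n$, so that $\tau_0+2k/n\le\tau$. By Proposition~\ref{prop:signed}, Lemma~\ref{lem:red} applies with $\Lambda=(1+\delta/2)N_{\tau_0}$. The worst-case bound follows from~\eqref{eq:minimax} and monotonicity in $\tau$.

For the average bias, let $\pi$ be the distribution of a single $u_i$, and define states
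\[
\xi_a=\ket{\psi_a^{\tau_0}}\bra{\psi_a^{\tau_0}}\otimes\sum_z\pi(z)(1+az)\ket z\bra z,\qquad a\in\B.
\]
The trace norm adds over diagonal blocks, so
\[
\E_uN_{\tau_0}(f_u)=\Big\|\E_yf(y)\bigotimes_i\xi_{y_i}\Big\|_{\rm tr}.
\]
The state $\xi_a$ arises by measuring the second register of $\ket{\psi_a^{\tau_0}}\otimes\sum_z\sqrt{\pi(z)(1+az)}\ket z$. These two unit vectors have inner product
\[
(1-\tau_0)\E\sqrt{1-u_1^2}\ge(1-\tau_0)(1-2k/n)\ge1-\tau.
\]
Applying Lemma~\ref{lem:N}(a) to each coordinate gives $\E_uN_{\tau_0}(f_u)\le N_\tau(f)$.

It remains to absorb the additive term. Since $k\le\tau n/C_\delta$ and $\tau\ln(1/\tau)\le1/e$,
\[
N_\tau(f)\ge\tau^{k/2}\ge e^{-n/(2eC_\delta)}\ge e^{-n/16}.
\]
So $2e^{-n/8}\le2e^{-n/16}N_\tau(f)\le\frac\delta2N_\tau(f)$, and $\bar\eps\le(1+\delta)N_\tau(f)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}, upper bounds]
Part (a) follows from Theorem~\ref{thm:main}(a) with $\delta=1/2$ and Lemma~\ref{lem:N}(b), since $\sqrt{\tau(2-\tau)}\le\min\{1,\sqrt{2\tau}\}$.

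For (b), no polynomial of degree below $d$ sign-represents $f$. By the separating hyperplane theorem, $0$ is in the convex hull of the vectors $(f(y)\chi_T(y))_{|T|<d}$. That is, some density $\mu$ has $\widehat{\mu f}(T)=0$ for all $|T|<d$. All Fourier coefficients of $\mu f$ have absolute value at most $1$. With $q$ as in (a), we get $\eps\le2N_\tau(\mu f)\le2^{k+1}q^d=O_f((m/n)^{d/2})$.
\end{proof}

\subsection{$f$-RAC with SR}

For classical messages, the noise parameter can be taken of order $(m+k)/n$ instead of its square root.

\begin{thm}\label{thm:classical}
Let $q=18(m+k)/n\le1$. For every $n\mapsto m$ $f$-RAC with SR and every density $\mu$,
\[
\eps\le\sqrt{\Stab_q[\mu f]},\qquad\bar\eps\le3e^{qk^2/n}\sqrt{\Stab_q[f]}.
\]
\end{thm}

\begin{proof}
We bound signed codes by the hypercontractive method of~\cite{GKKRW,BRW}. Consider one on $n'\ge n/4$ bits, and fix all its randomness. Let message $a$ have probability $\pi_a>0$, and let $\mu_a$ be the conditional density of the input. Below, $a$ is drawn from $\pi$. By Cauchy--Schwarz and Parseval in $w$,
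\[
\val(g)\le\E_{a,S,w}\Big|\sum_T\widehat g(T)\chi_T(w)\widehat{\mu_a}(S_T)\Big|
\le\Big(\sum_T\widehat g(T)^2\E_{a,S}\widehat{\mu_a}(S_T)^2\Big)^{1/2}.
\]
For $\theta\in[0,1]$, Eq.~\eqref{eq:hyper} and concavity give
\[
\E_a\sum_V\theta^{|V|}\widehat{\mu_a}(V)^2\le\sum_a\pi_a^{1-2\theta/(1+\theta)}\le4^{\theta m}.
\]
For $|T|=\ell\ge1$, take $\theta=\ell/(m+k)$. Using $\binom{n'}\ell\ge(n'/\ell)^\ell$,
\[
\E_{a,S}\widehat{\mu_a}(S_T)^2\le4^\ell\theta^{-\ell}\binom{n'}\ell^{-1}\le q_0^\ell,\qquad q_0=\frac{16(m+k)}n.
\]
Also $\widehat{\mu_a}(\emptyset)=1$. So Lemma~\ref{lem:red} applies with $\Lambda(g)=\sqrt{\Stab_{q_0}[g]}$, which proves the first bound.

For the second, consider one coordinate. Multiplication by $1+uy$ sends $1$ to $1+uy$ and $y$ to $u+y$. Under the inner product $\E_u\langle\cdot,\mathrm T_{q_0}\cdot\rangle$, these images are orthogonal, with squared norms $1+q_0/b$ and $q_0+1/b\le q$. Taking tensor products,
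\[
\E_u\Stab_{q_0}[f_u]=\sum_T\widehat f(T)^2(q_0+1/b)^{|T|}(1+q_0/b)^{k-|T|}\le e^{2qk^2/n}\Stab_q[f].
\]
Finally, $k\le qn/18$ implies $\sqrt{\Stab_q[f]}\ge q^{k/2}\ge e^{-n/8}$. Lemma~\ref{lem:red} and Jensen's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, classical part]
Here $q=18(m+k)/n=O(\log s/s)$, so $q\le1/2$ for $s\ge s_0$. Majority is balanced, so
\[
\Stab_q[F_{s,d}]=\Stab_{q^2}[\MAJ_s]^d\le q^{2d}.
\]
Since $qk^2/n\le2dq\le d$, Theorem~\ref{thm:classical} gives $\bar\eps\le3(eq)^d$.

For the worst case, write $s=2a+1$. Let $\mu_1$ be the density of the uniform distribution on $\{z\in\B^s:\sum_iz_i=\pm1\}$, and let $g=\mu_1\MAJ_s$. Then $\widehat g(T)$ vanishes for even $|T|$, and equals $\E[\chi_T(z)\mid\sum_iz_i=1]$ for odd $|T|$. When $\sum_iz_i=1$,
\[
\sum_T\chi_T(z)\zeta^{|T|}=(1+\zeta)(1-\zeta^2)^a.
\]
By symmetry, it follows that
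\[
\sum_{|T|=2j+1}\widehat g(T)^2=\frac{\binom aj^2}{\binom{2a+1}{2j+1}}\le\frac{\binom{2a}{2j}}{\binom{2a+1}{2j+1}}=\frac{2j+1}s.
\]
Hence $\Stab_{q^2}[g]\le\frac1s\sum_{\ell\ge1}\ell q^{2\ell}\le4q^2/s$.

Take the density $\mu(y,y')=\prod_j\mu_1(y_{j,1}y'_{j,1},\dots,y_{j,s}y'_{j,s})$. Then $\Stab_q[\mu F_{s,d}]=\Stab_{q^2}[g]^d$, and Theorem~\ref{thm:classical} gives $\eps\le(2q/\sqrt s)^d$.
\end{proof}

\section{Conclusions}

For $m\ge k$, one compressed product state is nearly optimal for every Boolean function. Up to a factor $1-\delta$ in the bias, shared entanglement and encodings tailored to $f$ can shorten the message by a factor of at most $O_\delta(\log(2+n/m))$. For fixed $f$, classical codes with shared randomness have the same order of worst-case bias as quantum codes. When $k$ grows, they can fall behind by a factor exponential in $k$.

Two gaps remain. We have not determined which functions need the logarithmic factor in the length; Parity does not. We have also not optimized $C_\delta$. For unassisted codes and functions such as Parity, the constant $2\ln2$ of~\cite{BRW,DM} is still better than ours.

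\end{document}
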